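\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\NS}{\mathcal{N}}
\newcommand{\St}{S^{\mathrm{tot}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Factor sparsity and noise stability for the ball sensitivity index in general metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ball sensitivity index of Gamboa, Klein, Lagnoux and Moreno measures the influence of independent inputs on an output valued in a metric space. We prove a sparsity principle for this index that requires nothing of the geometry of the space. Assume that the inputs take finitely many values, with probabilities bounded below, and that ties between output distances are rare. If the total indices sum to $K$, then the $e^{O(K)}$ inputs with the largest total indices explain two thirds of the index, up to a small error, whatever the number of inputs. The constant $2/3$ is optimal. Under the same assumptions, if the influence of every bounded group of inputs tends to zero, then redrawing a small fraction $\theta$ of the inputs asymptotically destroys at least $(9/(4\pi)-o(1))\sqrt\theta$ of the index. This constant is optimal too. We give applications to screening and to continuous inputs whose elementary effects have a bounded sum.
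\end{abstract}

\section{Introduction}

A computer code may have thousands of uncertain inputs, and a main purpose of global sensitivity analysis is to select the few that deserve attention. Screening methods \cite{Morris} rest on the belief that such a short list exists. This belief is called factor sparsity \cite{BoxMeyer}. It may fail, because many individually negligible inputs can be collectively dominant.

Sobol indices \cite{Sobol} give no protection against this. The sum $K$ of the total indices, or mean dimension \cite{LiuOwen}, is the usual measure of the complexity of a code. For a sum of $p$ identically distributed inputs it takes its smallest value, $K=1$, and yet any $k$ inputs explain only a fraction $k/p$ of the variance.

Indices built on indicator functions were introduced for vector outputs in \cite{GKL} and for manifolds in \cite{FGM}. Gamboa, Klein, Lagnoux and Moreno \cite{GKLM} extended them to metric spaces and estimated them by U-statistics. We study the index that they apply to a plume model. Its test functions are the indicators of balls centered at one random output and passing through another. Since it involves only comparisons of distances, it is defined in any separable metric space. We ask what it can guarantee about the existence of a short list of inputs.

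For a single indicator function of discrete inputs, the answer is classical. Some input has influence at least of order $\log p/p$ \cite{KKL}. A bounded sum of influences forces approximate dependence on boundedly many inputs \cite{Friedgut}, and so does a sufficient stability under noise \cite{Bourgain,KKO}. When all influences are small, majority is the stablest function \cite{MOO}. For vector-valued functions, influence inequalities are known under geometric assumptions on the target \cite{CE,IS}. Sparsity is known for Lipschitz maps one component at a time, with relevant inputs that depend on the component \cite{BEFKS}. The same obstacle arises here: the scalar theorems select inputs for each ball separately, and the selection may change with the center.

In this work, we determine how much this obstacle costs. Suppose that the inputs are independent and take finitely many values, each with probability at least $\lambda$. Let $\tau$ be the probability that two independent outputs are equidistant from a third.
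\begin{enumerate}
\item The inputs whose total ball index exceeds a threshold depending only on $K$, $\lambda$ and $\eps$ have a joint index of at least $2/3-O(\eps+\tau)$. For fixed $\lambda$ and $\eps$, there are $e^{O(K)}$ of them (Theorem \ref{th:junta}). Neither $2/3$ nor the exponential can be improved.
\item If $\tau$ is small and redrawing a fraction $\theta$ of the inputs destroys much less than $\sqrt\theta$ of the index, a bounded group still explains nearly two thirds (Theorem \ref{th:stable}).
\item If $\tau$ and the indices of all bounded groups tend to zero, the smallest possible limiting loss is equivalent to $\frac{9}{4\pi}\sqrt\theta$ as $\theta\to0$ (Theorem \ref{th:diffuse}). This is three quarters of the value obtained when every ball behaves like a Gaussian half-space.
\end{enumerate}
The bounds depend neither on $p$ nor on the output space. The only geometric fact used is that distances are symmetric, so that the side lengths of a polygon cannot increase all the way round (see \cite{DGL} for this view of distance rankings). Triangles give the constant $2/3$, by an argument inspired by Kalai's proof of Arrow's theorem \cite{Kalai}. Hexagons give the constant $3/4$.

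Section \ref{sec:setting} contains the definitions and the three theorems. Section \ref{sec:appli} applies them to the most influential input, to screening and to continuous inputs. The models of Section \ref{sec:models} establish optimality and show that the assumptions on $\lambda$ and $\tau$ cannot be removed from the sparsity theorem. Section \ref{sec:concl} concludes.

\section{General setting}\label{sec:setting}

\subsection{The ball indices}

Let $X=(X_1,\dots,X_p)$ be a vector of independent inputs, valued in a product space $\Omega$. The output is $Z=f(X)$, where $f$ is a measurable map from $\Omega$ to a separable metric space $(\mathcal X,d)$. Put $D(x,y)=d(f(x),f(y))$ and
\[
T_{a,b}(x)=\ind\{D(a,x)\le D(a,b)\},\qquad a,b,x\in\Omega .
\]
We call $a$ the center, $b$ the radius point and $x$ the test point. The letters $A,B,X,X'$ denote independent copies of the input vector. Norms and inner products refer to the input law in all free variables, so that $T$ is a function on $\Omega^3$ and $T_{a,b}$ a function on $\Omega$. The letter $C$ denotes an absolute constant that may change from line to line.

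The integrated variance and the probability of a tie are
\[
V=\E\big[\Var(T_{A,B}(X)\mid A,B)\big],\qquad \tau=\P\big(D(A,X)=D(A,B)\big).
\]
We have $V=\P(D(A,X)\le D(A,B)<D(A,X'))$, and these three distances are exchangeable. Hence
\begin{equation}\label{eq:V}
\frac{1-3\tau}{6}\le V\le\min\Big(\frac16+\tau,\ \frac14\Big).
\end{equation}
We assume $V>0$ throughout. Let $T=\sum_vT^v$ be the Hoeffding decomposition \cite{Hoeffding} in the variable $x$, indexed by $v\subset\{1,\dots,p\}$. For $v\ne\emptyset$ put $\sigma_v=\|T^v\|_2^2/V$. These numbers sum to one.

\begin{definition}
The \emph{ball index} of a group $u$ \cite{GKLM}, the \emph{total index} of input $i$ and the \emph{mean dimension} are
\[
S^u=\sum_{\emptyset\ne v\subset u}\sigma_v,\qquad \St_i=\sum_{v\ni i}\sigma_v,\qquad \sum_i\St_i=\sum_{v\neq\emptyset}|v|\sigma_v .
\]
The \emph{noise sensitivity} at rate $\theta\in(0,1)$ is $\NS(\theta)=\sum_{v\ne\emptyset}\big(1-(1-\theta)^{|v|}\big)\sigma_v$.
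\end{definition}

Thus $\NS(\theta)$ is the mean of $1-S^u$ when each input is left out of $u$ independently with probability $\theta$. Let $x^\theta$ be obtained from $x$ by redrawing each coordinate independently with probability $\theta$. The pair $(X,X^\theta)$ is exchangeable, and
\begin{equation}\label{eq:nu}
\nu:=\P\big(T_{A,B}(X)\ne T_{A,B}(X^\theta)\big)=2V\NS(\theta),\qquad \NS(\theta)\le\theta\sum_i\St_i .
\end{equation}

We write $Q_u$ for the conditional expectation given the inputs in $u$, and $L_i=\Id-Q_{\{1,\dots,p\}\setminus\{i\}}$. The noise operator is $P_{1-\theta}\,g(x)=\E g(x^\theta)$, abbreviated to $P$. On $\Omega^3$, a superscript indicates the variable on which an operator acts, and a noise operator without superscript acts on all three. All these operators are self-adjoint and commute. Since $T$ is an indicator,
\[
\|(\Id-P^x)T\|_1=\nu,\qquad \|L_i^xT\|_1=2V\St_i .
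\]
The second quantity is the probability that redrawing $X_i$ changes $T_{A,B}(X)$. We put $\bar T=P^aP^bP^xT$. The identity
\begin{equation}\label{eq:swap}
T_{a,b}(x)=1-T_{a,x}(b)+\ind\{D(a,x)=D(a,b)\}
\end{equation}
transfers information from the test point to the radius point. The indices say nothing directly about the dependence on the center.

The theorems use the following assumption, with $0<\lambda\le1/2$:
\[
(H_\lambda)\qquad\text{each input takes finitely many values, each with probability at least }\lambda .
\]
Under $(H_\lambda)$, the general hypercontractivity theorem \cite[Chapter 10]{OD} states that
\begin{equation}\label{eq:hyper}
\|P_\rho g\|_q\le\|g\|_2,\quad \|P_\rho g\|_2\le\|g\|_{q/(q-1)}
\qquad\text{if } q>2,\quad 0\le\rho\le\frac{\lambda^{1/2-1/q}}{\sqrt{q-1}} .
\end{equation}

\subsection{Codes of bounded mean dimension}

Smoothing $T$ in its center may erase much of it. The next proposition shows that a group explaining the smoothed function still explains two thirds of the index, provided that noise sensitivity and ties are small. It does not require $(H_\lambda)$.

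\begin{proposition}\label{prop:triangle}
For every group $u$ and every $\theta\in(0,1)$,
\[
S^u\ge\frac23-C\big(\tau+\NS(\theta)+\zeta\big),\qquad\text{where }\zeta=\|(\Id-Q_u^x)\bar T\|_1 .
\]
\end{proposition}

\begin{proof}
Let $a,b,c$ be independent copies of the input vector, and put
\[
F_1=T_{a,c}(b),\qquad F_2=T_{b,a}(c),\qquad F_3=T_{c,b}(a),\qquad Q=Q_u^aQ_u^bQ_u^c,\qquad \omega=\nu+\zeta+2\tau .
\]

\emph{Step 1: the comparisons are almost uncorrelated given the inputs in $u$.}
Call $F$ stable in the variable $z$ if $\|(\Id-P^z)F\|_1\le\omega$ and $\|(\Id-Q_u^z)PF\|_1\le\omega$. By \eqref{eq:swap}, each $F_j$ is stable in the two variables other than its center. Hence, for $j\ne k$, each variable is stable for $F_j$ or for $F_k$. Write
\[
\Id-Q=(\Id-Q)(\Id-P)+(\Id-Q)P .
\]
Expand $\Id-P$ in the first term, and $\Id-Q$ in the second, as a telescoping sum over the three variables. In each resulting term of $\langle(\Id-Q)F_j,F_k\rangle$, move all operators onto the function that is stable in the variable concerned. The other function is bounded by one. We obtain
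\begin{equation}\label{eq:decor}
\big|\E[F_jF_k]-\E[QF_j\,QF_k]\big|\le6\omega+3\omega .
\end{equation}

\emph{Step 2: two of the three comparisons are almost determined.}
For $y\in[0,1]^3$ let
\[
\Pi(y)=y_1y_2y_3+(1-y_1)(1-y_2)(1-y_3)=1-\sum_jy_j+\sum_{j<k}y_jy_k .
\]
The $F_j$ cannot all vanish, and they all equal one only for an equilateral triangle. Thus $\E\Pi(F_1,F_2,F_3)\le\tau$, and \eqref{eq:decor} gives $\E\Pi(QF_1,QF_2,QF_3)\le28\omega$.

Let $\psi(y)=\min\{1/3,\,2y(1-y)\}$. We claim that
\[
\psi(y_1)+\psi(y_2)+\psi(y_3)\le\frac13+72\,\Pi(y).
\]
Order the numbers $m_j=\min(y_j,1-y_j)$ so that $m_1\ge m_2\ge m_3$. Then $\psi(y_j)\le2m_j$ and $\Pi(y)\ge m_1m_2$. If $m_1\le1/18$, the sum is at most $1/3$. Otherwise $m_2\le18\,\Pi(y)$ and the sum is at most $1/3+4m_2$. This proves the claim, and cyclic symmetry yields
\begin{equation}\label{eq:psi}
\E\psi(QF_1)\le\frac19+C\omega .
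\end{equation}

\emph{Step 3: return to the index.}
Let $R_b$ be the event that $F_1$ changes when the coordinates of $b$ outside $u$ are redrawn, and define $R_c$ likewise. Then $\P(R_b)=2V(1-S^u)$, and $\P(R_c)\ge\P(R_b)-2\tau$ by \eqref{eq:swap}. Given $(a_u,b_u,c_u)$, each of these events has probability at most twice the conditional variance of $F_1$, that is, $2QF_1(1-QF_1)$.

Given $(a,b_u,c_u)$, the variables $D(a,b)$ and $D(a,c)$ are independent. If their distribution functions $G$ and $H$ are continuous, the conditional probabilities of $R_b$ and $R_c$ add up to
\[
2\int G(1-G)\,dH+2\int H(1-H)\,dG=\frac23-\int(G-H)^2\,d(G+H)\le\frac23 .
\]
The equality is Lehmann's identity \cite{Lehmann} and follows by integration by parts. The bound $2/3$ extends to arbitrary laws: subtract from the first variable, and add to the second, independent uniform variables on $[0,\delta]$, and let $\delta\to0$.

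Together these bounds give $\P(R_b)+\P(R_c)\le2\E\psi(QF_1)$. By \eqref{eq:psi}, $2V(1-S^u)\le1/9+C\omega$. We conclude with \eqref{eq:V}.
\end{proof}

To bound $\zeta$, we use the hypercontractive argument of \cite{KKL,Friedgut} on $\Omega^3$.

\begin{lemma}\label{lem:hyper}
Assume $(H_\lambda)$. Let $0<\theta\le1/2$ and define $\gamma\in(0,1]$ by $1-\theta=\lambda^\gamma$. For every $F:\Omega^3\to[0,1]$,
\[
\|(\Id-Q_u^x)PF\|_2^2\le\Big(\sum_{i\notin u}\|L_i^xF\|_1^{4/3}\Big)^{\gamma}.
\]
\end{lemma}

\begin{proof}
Put $g=(\Id-Q_u^x)F$. The values $q=3$ and $\rho=\lambda$ are allowed in \eqref{eq:hyper}, and $|L_i^xF|\le1$. Therefore
\[
\|P_\lambda g\|_2^2\le\sum_{i\notin u}\|P_\lambda L_i^xF\|_2^2\le\sum_{i\notin u}\|L_i^xF\|_{3/2}^2\le\sum_{i\notin u}\|L_i^xF\|_1^{4/3}.
\]
The Hoeffding decomposition on $\Omega^3$ gives $\|P_\rho g\|_2^2=\sum_k\rho^{2k}w_k$, with $w_k\ge0$ and $\sum_kw_k\le1$. By Jensen's inequality, $\|P_{\lambda^\gamma}g\|_2^2\le\|P_\lambda g\|_2^{2\gamma}$.
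\end{proof}

We can now prove the sparsity theorem.

\begin{theorem}\label{th:junta}
Assume $(H_\lambda)$ and $\sum_i\St_i\le K$. Let $0<\eps\le1/2$, and put
\[
m=\frac K\eps\log\frac1\eps,\qquad u=\{i:\ \St_i>\lambda^{9m}\}.
\]
Then
\[
|u|\le\lambda^{-10m}\qquad\text{and}\qquad S^u\ge\frac23-C(\eps+\tau).
\]
\end{theorem}

\begin{proof}
We have $1\le K\le m$, so $K\le\lambda^{-m}$. This gives the bound on $|u|$, and also
\[
\sum_{i\notin u}\|L_i^xT\|_1^{4/3}\le K\lambda^{3m}\le\lambda^{2m}.
\]
Take $\theta=\eps/K$. Then $\NS(\theta)\le\eps$ by \eqref{eq:nu}, and Lemma \ref{lem:hyper} gives $\zeta\le(1-\theta)^m\le\eps$. Apply Proposition \ref{prop:triangle}.
\end{proof}

\subsection{Noise-stable codes}

Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. For $t\in[0,1]$, put $z=\Phi^{-1}(t)$ and
\[
I(t)=\varphi(z),\qquad
I_\theta(t)=\P(G_1\le z<G_2)=\frac1{2\pi}\int_{1-\theta}^1\frac{e^{-z^2/(1+r)}}{\sqrt{1-r^2}}\,dr,
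\]
where $G_1,G_2$ are standard and jointly Gaussian with correlation $1-\theta$. Both functions are concave, symmetric about $1/2$, and zero at $0$ and $1$. We have $I''=-1/I$, $I(t)\le\sqrt t$ and $\int_0^1I=1/(2\sqrt\pi)$. Concavity and the integral formula give
\begin{equation}\label{eq:Itheta}
I_\theta(t)\ge\frac{\sqrt{2\theta}}{\pi}\,t(1-t),\qquad
\sup_t\big|\sqrt{\pi/\theta}\,I_\theta(t)-I(t)\big|\longrightarrow0\quad(\theta\to0).
\end{equation}

We use the Majority is Stablest theorem \cite[Theorem 4.4]{MOO} in the following form. Given $\lambda$, $\theta$ and $\delta>0$, there are $k$ and $\beta>0$ such that, under $(H_\lambda)$, every $g:\Omega\to[0,1]$ satisfies
\begin{equation}\label{eq:MOO}
\max_i\sum_{v\ni i,\ |v|\le k}\|g^v\|_2^2\le\beta
\quad\Longrightarrow\quad
\E g-\langle g,Pg\rangle\ge I_\theta(\E g)-\frac\delta2 .
\end{equation}
A standard regularity argument (see \cite{Jones}) removes the hypothesis.

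\begin{lemma}\label{lem:reg}
There is $M=M(\lambda,\theta,\delta)$ with the following property. Under $(H_\lambda)$, every $g:\Omega\to[0,1]$ admits a group $J$ with $|J|\le M$ and
\[
\E g-\langle g,Pg\rangle\ge\E I_\theta(Q_Jg)-\delta .
\]
\end{lemma}

\begin{proof}
Let $g_\xi$ be the restriction of $g$ to $X_J=\xi$, and put
\[
W(J)=\E_\xi\langle g_\xi,Pg_\xi\rangle=\sum_v(1-\theta)^{|v\setminus J|}\|g^v\|_2^2\in\big[\langle g,Pg\rangle,1\big].
\]
Start from $J=\emptyset$. Suppose that $g_\xi$ violates the hypothesis of \eqref{eq:MOO} with probability greater than $\delta/2$. For each such $\xi$, add one offending input to $J$. This adds at most $\lambda^{-|J|}$ inputs. The formula for $W$, applied to each $g_\xi$, shows that $W$ increases by at least $\theta(1-\theta)^k\beta\delta/2$. So the process stops after a bounded number of steps. At that point, \eqref{eq:MOO} gives $\E g-W(J)\ge\E I_\theta(Q_Jg)-\delta$.
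\end{proof}

\begin{theorem}\label{th:stable}
Assume $(H_\lambda)$, and let $\eps>0$ and $0<\theta\le1/2$. There is a group $u$, of size bounded in terms of $\lambda$, $\theta$ and $\eps$ only, such that
\[
S^u\ge\frac23-C\Big(\eps+\tau+\frac{\NS(\theta)}{\sqrt\theta}\Big).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:reg} with $\delta=\eps\sqrt\theta$ to each $T_{a,b}$. Let $J(a,b)$ be the resulting group and $F_{a,b}=Q_{J(a,b)}T_{a,b}$. By \eqref{eq:Itheta},
\[
\|T-F\|_1=2\E[F(1-F)]\le C\big(\NS(\theta)/\sqrt\theta+\eps\big).
\]
The numbers $\beta_i=\P(i\in J(A,B))$ satisfy $\|L_i^xF\|_1\le\beta_i$ and $\sum_i\beta_i\le M$. The group $u=\{i:\beta_i>\eta\}$ has at most $M/\eta$ elements, and Lemma \ref{lem:hyper} gives
\[
\zeta\le2\|T-F\|_1+(M\eta^{1/3})^{\gamma/2}.
\]
Choose $\eta$ so that the last term equals $\eps$, and apply Proposition \ref{prop:triangle}.
\end{proof}

\subsection{Diffuse codes}

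To find the exact constant at the scale $\sqrt\theta$, we need a finer description of the role of the center. Let
\[
\chi(a,b)=\P\big(T_{a,b}(X)\ne T_{a^\theta,b}(X)\big)
\]
measure how much a ball moves when its center is perturbed. Two points define two balls, one centered at each. When $\NS(\theta)$ and $\tau$ are small, these two balls rarely both move. As in Proposition \ref{prop:triangle}, the input laws are arbitrary.

\begin{proposition}\label{prop:hexagon}
We have $\E[\chi(A,B)\chi(B,A)]\le C(\NS(\theta)+\tau)^{1/4}$.
\end{proposition}

\begin{proof}
Call the left-hand side $\delta$. Draw six independent clusters of points: two single points $X$ and $Y$ with the input law, and four pairs $\mathbf A_i=(A_i,A_i^\theta)$ and $\mathbf B_j=(B_j,B_j^\theta)$, where $i,j\in\{1,2\}$. Let $H_{ij}$ be the event
\[
T_{A_i,B_j}(X)\ne T_{A_i^\theta,B_j}(X)\quad\text{and}\quad T_{B_j,A_i}(Y)\ne T_{B_j^\theta,A_i}(Y).
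\]
It has probability $\delta$. Given $(X,Y)$, its indicator is a fixed function of $(\mathbf A_i,\mathbf B_j)$. Two applications of the Cauchy--Schwarz inequality, followed by Jensen's inequality in $(X,Y)$, give $\P(\bigcap_{i,j}H_{ij})\ge\delta^4$.

Call the configuration clean if every point ranks any two clusters other than its own without ambiguity: all points of one are strictly closer to it than all points of the other. This holds unless, for some $o,y,z$ in three distinct clusters, $D(o,y)=D(o,z)$ or $T_{o,z}(y)$ changes when $y$ is replaced by its partner. There are fewer than $10^3$ such triples. So the configuration is clean with probability at least $1-10^3(\tau+\nu)$.

It remains to show that the four events $H_{ij}$ cannot all occur in a clean configuration. Suppose they do. After relabeling, $\mathbf A_1$ is closer to $X$ than $\mathbf A_2$ is, and $\mathbf B_2$ is closer to $Y$ than $\mathbf B_1$ is. By $H_{11}$, the two points of $\mathbf A_1$ rank $\mathbf B_1$ and $X$ differently. Choose $a_1\in\mathbf A_1$ that is closer to $\mathbf B_1$ than to $X$. Likewise choose $b_1\in\mathbf B_1$ closer to $Y$ than to $\mathbf A_1$. By $H_{22}$, choose $a_2\in\mathbf A_2$ closer to $X$ than to $\mathbf B_2$, and $b_2\in\mathbf B_2$ closer to $\mathbf A_2$ than to $Y$. Then
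\[
D(b_1,a_1)<D(a_1,X)<D(X,a_2)<D(a_2,b_2)<D(b_2,Y)<D(Y,b_1)<D(b_1,a_1),
\]
which is impossible. Hence $\delta^4\le10^3(\tau+\nu)$.
\end{proof}

Let $e$ be a seminorm with $e(g)\le\|g\|_1$. We have $\|T_{a,b}-(P^aT)_{a,b}\|_1=\chi(a,b)$, and $\|P^aT-\bar T\|_1\le2\nu+2\tau$ by \eqref{eq:swap}. A minimum is at most a geometric mean, so the proposition implies
\begin{equation}\label{eq:min}
\E\min\{e(T_{A,B}),e(T_{B,A})\}\le C(\NS(\theta)+\tau)^{1/8}+2\,\E e(\bar T_{A,B}).
\end{equation}

\begin{definition}
A sequence of codes is \emph{diffuse} if $\tau\to0$ and $\max_{|u|\le M}S^u\to0$ for every $M$. The output spaces may vary along the sequence. We write $\NS_\lambda^*(\theta)$ for the infimum of $\liminf\NS(\theta)$ over all diffuse sequences satisfying $(H_\lambda)$.
\end{definition}

\begin{theorem}\label{th:diffuse}
For every $\lambda\in(0,1/2]$,
\[
\lim_{\theta\to0}\frac{\NS_\lambda^*(\theta)}{\sqrt\theta}=\frac9{4\pi}.
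\]
\end{theorem}

\begin{proof}
The upper bound is provided by the model of Section \ref{ssec:sum}. For the lower bound, fix a small $\theta$ and a diffuse sequence. Since $9/(4\pi)<1$, we may pass to a subsequence and assume $\NS(\theta)\le\sqrt\theta$. Let $M$ be given by Lemma \ref{lem:reg} with $\delta=\theta$.

We first break ties. Attach to each point $x$ an independent uniform mark $\xi\in[0,1]$, write $\hat x=(x,\xi)$, and put
\[
R_a(\hat x)=\P\big(D(a,X)<D(a,x)\big)+\xi\,\P\big(D(a,X)=D(a,x)\big).
\]
For each $a$, this rank is uniform on $[0,1]$. The indicators $g_{a,t}=\ind\{R_a\le t\}$ increase with $t$ and have mean $t$. The function $\hat T_{a,\hat b}=g_{a,R_a(\hat b)}$ agrees with $T_{a,b}$ almost surely outside ties, so $\|\hat T-T\|_1\le\tau$. On marked points, $Q_J$ also integrates out the mark. Define
\[
e(g)=\frac12\max_{|J|\le M}\|Q_Jg-\E g\|_1,\qquad \mathcal I(g)=\min_{|J|\le M}\E I(Q_Jg).
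\]

\emph{Step 1: no small group influences a smoothed ball.}
Choose $q>2$ such that \eqref{eq:hyper} holds with $\rho=1-\theta$. Put $n_v(a,b)=\|T^v_{a,b}\|_2$, so that $\|n_v\|_2^2=V\sigma_v$. Minkowski's inequality gives $\|\bar T^v_{a,b}\|_2\le(P^aP^bn_v)(a,b)$. With $v$ ranging over the nonempty groups of size at most $M$, we get
\[
\E e(\bar T_{A,B})\le2^M\Big(\sum_v\|P^aP^bn_v\|_q^q\Big)^{1/q}\le2^M\Big(\sum_v\sigma_v^{q/2}\Big)^{1/q}\le2^M\max_v\sigma_v^{1/2-1/q}.
\]
This tends to zero along the sequence. By \eqref{eq:min}, far enough in the sequence,
\begin{equation}\label{eq:kappa}
\E\min\{e(\hat T_{A,\hat B}),e(\hat T_{B,\hat A})\}\le\kappa^2,\qquad\text{where }\kappa=C\theta^{1/32}.
\end{equation}

\emph{Step 2: counting the exceptional balls.}
The set $G_a=\{t:e(g_{a,t})\le\kappa\}$ is closed and contains $0$ and $1$. Let $s(a)$ be the measure of its complement in $[0,1]$. Draw an arrow from $\hat a$ to $\hat b$ when $R_a(\hat b)\notin G_a$. Then $s(a)$ is the probability of an arrow from $\hat a$ to $\hat B$. By \eqref{eq:kappa}, a random pair carries arrows in both directions with probability at most $\kappa$.

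We now use Landau's counting argument for tournaments \cite{Landau}. Fix $y\in[0,1]$ and let $\mu=\P(s(A)>y)$. The arrows starting in $\{s>y\}$ either leave this set or stay inside it, so
\[
\E\big[s(A)\ind\{s(A)>y\}\big]\le\mu(1-\mu)+\frac{\mu^2+\kappa}2 .
\]
Subtracting $y\mu$ and maximizing over $\mu$ gives $\E(s(A)-y)_+\le((1-y)^2+\kappa)/2$. This expectation is also at most $1-y$. Hence
\begin{equation}\label{eq:landau}
\E(s(A)-y)_+\le\frac{(1-y)^2}2+\sqrt{\kappa(1-y)} .
\end{equation}

\emph{Step 3: a bound for every ball.}
Let $I^a$ equal $I$ on $G_a$ and be affine across each gap of $G_a$. It is concave and $0\le I^a\le I$. Concavity and the bound $I(t)\le\sqrt{\min(t,1-t)}$ show that both $I$ and $I^a$ vary by at most $\sqrt{|t-t'|}$ between $t$ and $t'$.

Given $t$, let $t_1\le t\le t_2$ be the nearest points of $G_a$ on either side. If $|J|\le M$, the function $h=Q_Jg_{a,t}$ lies between $Q_Jg_{a,t_1}$ and $Q_Jg_{a,t_2}$. Its truncation $\tilde h$ to $[t_1,t_2]$ therefore satisfies $\|h-\tilde h\|_1\le2\kappa$. Since $I^a$ is affine on $[t_1,t_2]$ and $\E h=t$,
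\[
\E I(h)\ge\E I^a(h)\ge I^a(\E\tilde h)-\sqrt{2\kappa}\ge I^a(t)-3\sqrt\kappa .
\]
Thus $\mathcal I(g_{a,t})\ge I^a(t)-3\sqrt\kappa$. Averaging, and replacing $\hat T$ by $T$, we obtain
\begin{equation}\label{eq:chord}
\E\,\mathcal I(T_{A,B})\ge\E\int_0^1I^A(t)\,dt-3\sqrt\kappa-\sqrt\tau .
\end{equation}

\emph{Step 4: the gaps cost at most one quarter.}
Since $I''=-1/I$, a gap $(t_1,t_1+l)$ contributes to $\int_0^1(I-I^a)$ the amount
\begin{equation}\label{eq:gap}
\frac12\int_0^l\frac{y(l-y)}{I(t_1+y)}\,dy .
\end{equation}
The function $1/I$ is convex and symmetric, so this amount is largest for $t_1=0$. It then equals $\Lambda(l)=\int_0^lI-lI(l)/2$. We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(l)=l/(2I(l))$. Hence $\Lambda$ is superadditive, and $\int_0^1(I-I^a)\le\Lambda(s(a))$. By \eqref{eq:landau},
\[
\E\Lambda(s(A))=\int_0^1\E(s(A)-y)_+\frac{y\,dy}{2I(y)}
\le\frac14\int_0^1\frac{y(1-y)^2}{I(y)}\,dy+C\sqrt\kappa
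=\frac14\int_0^1I+C\sqrt\kappa .
\]
The last equality uses the symmetry of $I$ and \eqref{eq:gap} for the gap $(0,1)$. So \eqref{eq:chord} becomes
\[
\E\,\mathcal I(T_{A,B})\ge\frac3{8\sqrt\pi}-C\sqrt\kappa-\sqrt\tau .
\]

Finally, Lemma \ref{lem:reg} and \eqref{eq:Itheta} give
\[
V\NS(\theta)\ge\sqrt{\theta/\pi}\,\big(\E\,\mathcal I(T_{A,B})-o(1)\big)-\theta,
\]
where $o(1)$ depends only on $\theta$ and vanishes with it. Along the sequence, $\tau\to0$ and $V\to1/6$. Letting $\theta\to0$ afterwards yields the constant $6\cdot3/(8\pi)=9/(4\pi)$.
\end{proof}

\subsection{Comments}

Inequality \eqref{eq:min} locates the missing third. Take $u$ and $\theta$ as in the proof of Theorem \ref{th:junta}, and $e(g)=\frac12\|g-Q_ug\|_1$. For an indicator, $e(g)$ is the variance left unexplained by $X_u$. We get
\[
\E\min\{e(T_{A,B}),e(T_{B,A})\}\le C(\eps+\tau)^{1/8}.
\]
So, when $\eps$ and $\tau$ are small, the single group $u$ nearly determines one of the two balls attached to a typical pair of outputs. The other ball may depend on inputs that vary with its center.

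The constants $C$ have not been optimized, and the thresholds are far too small to serve as numerical rules. Their interest is that they are uniform in the number of inputs and in the output space.

\section{Applications to screening and to continuous inputs}\label{sec:appli}

\subsection{The most influential input}

Theorem \ref{th:junta} contains a version of the Kahn--Kalai--Linial inequality \cite{KKL} for metric outputs.

\begin{corollary}
There is an absolute constant $c>0$ such that, under $(H_\lambda)$ and $\tau\le c$,
\[
\max_i\St_i\ge c\,\frac{\log p}{p\log(1/\lambda)} .
\]
\end{corollary}

\begin{proof}
Put $K=\sum_i\St_i$. If $\eps$ and $c$ are small enough constants, the group of Theorem \ref{th:junta} is not empty. Hence $\max_i\St_i\ge\max(\lambda^{CK},K/p)$. If $2CK\log(1/\lambda)\ge\log p$, use the second term. Otherwise the first is at least $p^{-1/2}$.
\end{proof}

\subsection{Finding the group}

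The group can be found from the randomized Pick-Freeze design of \cite{DJ}. Draw $A$, $B$, $X$ and a uniformly random subset $R$ of the inputs. Let $Y$ indicate whether $T_{A,B}(X)$ changes when the coordinates of $X$ in $R$ are redrawn. This takes four calls to the code. Let $\hat\iota_i$ be the average of $Y(2\cdot\ind\{i\in R\}-1)$ over $N$ independent repetitions.

\begin{corollary}
Under the assumptions of Theorem \ref{th:junta}, put $\beta=\lambda^{14m}$ and $\hat u=\{i:\hat\iota_i>2\beta\}$. If $N\ge2\beta^{-2}\log(2p/\alpha)$, then with probability at least $1-\alpha$,
\[
|\hat u|\le1/\beta\qquad\text{and}\qquad S^{\hat u}\ge\frac23-C(\eps+\tau).
\]
\end{corollary}

\begin{proof}
We may assume $\tau\le1/6$, so that $V\ge1/12$. Since $\E[Y\mid R]=2V\sum_{v\cap R\ne\emptyset}\sigma_v$, the mean of $\hat\iota_i$ is $\iota_i=V\sum_{v\ni i}2^{1-|v|}\sigma_v$. These means sum to at most $V$. By Hoeffding's inequality, $\max_i|\hat\iota_i-\iota_i|\le\beta$ with probability at least $1-\alpha$. On this event, $|\hat u|\le1/\beta$ and $\iota_i\le3\beta$ for $i\notin\hat u$. Let $u$ be the group of Theorem \ref{th:junta}. The interactions of order above $K/\eps$ have total weight at most $\eps$, so
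\[
S^u-S^{\hat u}\le\eps+36\,|u|\,2^{K/\eps}\beta\le37\eps .
\]
Here we used $1/\eps\le2^{K/\eps}\le\lambda^{-2m}$.
\end{proof}

\subsection{Continuous inputs}

Suppose now that the inputs are uniform on $[0,1]$. Put $\rho_a(x)=\P(D(a,B)\ge D(a,x))$, and assume that $\rho_A$ is almost surely absolutely continuous along almost every line parallel to an axis. The numbers $\mu_i=\E|\partial_i\rho_A(X)|$ are the mean absolute elementary effects of the distance ranks.

\begin{corollary}
In this setting, assume $\sum_i\mu_i\le K$. For $0<\eps\le1/2$, the group
\[
u=\big\{i:\ 3\mu_i>2^{-54K\eps^{-1}\log(1/\eps)}\big\}
\]
has size bounded in terms of $K$ and $\eps$, and $S^u\ge\frac23-C(\eps+\tau)$.
\end{corollary}

\begin{proof}
The bound on the size is immediate, and we may assume $\tau\le1/6$. As in \cite{BKKKL}, regard the binary digits of the inputs as new inputs. The proof of Theorem \ref{th:junta} applies to countably many fair bits, since \eqref{eq:hyper} passes to the limit by martingale convergence. Redrawing digit $j\ge1$ of $X_i$ gives a point $\tilde X$, in which $X_i$ has moved by $2^{-j}$ with probability $1/2$. The total index of this digit is
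\[
\frac{\E|\rho_A(X)-\rho_A(\tilde X)|}{2V}\le6\cdot2^{-j}\mu_i .
\]
These indices sum to at most $6K$. Every digit selected by Theorem \ref{th:junta} belongs to an input in $u$.
\end{proof}

\section{Explicit models}\label{sec:models}

Let $L=2^\ell$. The inputs are fair bits, divided into a score block and blocks numbered $0,\dots,n$. The score block determines an integer $\phi(x)\in\{0,\dots,n\}$. Block $j$ has $\ell$ bits, which are the binary digits of $y_j(x)\in\{0,1/L,\dots,1-1/L\}$. Define a symmetric function by
\[
\Delta(x,x')=
\begin{cases}
\phi(x)+y_{\phi(x)}(x')&\text{if }\phi(x)>\phi(x'),\\
\phi(x)+1-1/(2L)&\text{if }\phi(x)=\phi(x').
\end{cases}
\]
Any symmetric function on a finite set can be realized, as far as comparisons go, by a Euclidean output. Indeed, the edge vectors at a vertex of a regular simplex have a positive definite Gram matrix. So, for small $\delta>0$, there are points $f(x)$ with $\|f(x)-f(x')\|^2=1+\delta\Delta(x,x')$ whenever $x\ne x'$. Unless $x=a$ or $b=a$, we then have
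\begin{equation}\label{eq:model}
T_{a,b}(x)=
\begin{cases}
\ind\{\phi(x)\le\phi(b)\}&\text{if }\phi(b)\ge\phi(a),\\
\ind\{\phi(x)<\phi(a)\}\,\ind\{y_{\phi(a)}(x)\le y_{\phi(a)}(b)\}&\text{if }\phi(b)<\phi(a).
\end{cases}
\end{equation}
The exceptional event has probability at most $2^{1-p}$. It is negligible even after summation over the $p$ inputs, and we ignore it. Moreover $\tau\le\P(\phi(X)=\phi(B))+1/L$.

Consider the indicator of $\{y_j\le y\}$ for a fixed $y$. Redrawing digit $k$ changes it with probability at most $2^{-k}$. These probabilities sum to at most one. As in \eqref{eq:nu}, noise at rate $\theta$ changes this indicator with probability at most $\theta$.

\subsection{A binary score: two thirds is optimal}\label{ssec:binary}

Let $\phi$ be the integer written with $\ell$ bits, so that $n=L-1$ and $p=\ell(L+1)$. Let $\ell\to\infty$. Then $\tau\to0$ and $V\to1/6$. Each ball in \eqref{eq:model} is defined by at most two thresholds, so
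\[
\sum_i\St_i\le6+o(1).
\]
Let $u$ be any group. Suppose that $\phi(b)<\phi(a)$ and that block $\phi(a)$ does not meet $u$. The variance of $T_{a,b}$ left unexplained by $X_u$ is then at least $(\phi(a)/L)\,y(1-y)$, where $y=y_{\phi(a)}(b)+1/L$. Averaging over $b$ gives $(\phi(a)/L)^2/6+o(1)$. Averaging over $a$ gives
\[
V(1-S^u)\ge\frac1{18}-\frac{|u|}{6L}-o(1).
\]
Thus the mean dimension stays bounded, while $S^u\le2/3+o(1)$ for every group of $o(p/\log p)$ inputs.

\subsection{An additive score: $9/(4\pi)$ is optimal}\label{ssec:sum}

Let $\phi$ be the sum of $n$ bits, and let $n,\ell\to\infty$. Again $\tau\to0$. Every total index is $O(n^{-1/2})$, because $\max_j\P(\phi(X)=j)=O(n^{-1/2})$. Since $S^u\le\sum_{i\in u}\St_i$, the sequence is diffuse. It satisfies $(H_\lambda)$ for every $\lambda\le1/2$.

The ranks of $\phi(A)$ and $\phi(B)$ converge in law to independent uniform variables $s$ and $t$. Consider the conditional probability that $T_{A,B}(X)=1$ and $T_{A,B}(X^\theta)=0$, whose mean is $V\NS(\theta)$. By the bivariate central limit theorem, it tends to $I_\theta(t)$ when $t>s$. When $t<s$, it is asymptotically at most $yI_\theta(s)+\theta$, with $y$ uniform and independent of $(s,t)$. Therefore
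\[
\limsup V\NS(\theta)\le\int_0^1tI_\theta(t)\,dt+\frac12\int_0^1sI_\theta(s)\,ds+\theta=\frac34\int_0^1I_\theta+\theta .
\]
By \eqref{eq:Itheta}, $\NS^*_\lambda(\theta)\le(9/(4\pi)+o(1))\sqrt\theta$. This completes the proof of Theorem \ref{th:diffuse}.

\subsection{The role of the assumptions}

We keep the variables of Section \ref{ssec:binary} and change the output.

\paragraph{Exponentially many inputs may be needed.}
Take the real output $Z=y_{\phi(X)}(X)$. Then $\tau\le2/L$. At each point at most $2\ell$ bits can change $Z$, so the mean dimension $K$ is at most $C\ell$. Given the score and $X_u$, the output is uniform unless block $\phi(X)$ meets $u$. Hence $VS^u\le|u|/L$. An index of $1/2$ requires at least $L/C\ge e^{K/C}/C$ inputs.

\paragraph{The dependence on $\lambda$ is needed.}
Regard each of $\phi,y_0,\dots,y_{L-1}$ as a single input with $L$ values. Replace $\Delta(x,x')$ by the fractional part of $y_{\phi(x)}(x')+y_{\phi(x')}(x)$. Then $\tau\to0$. A ball centered at $a$ depends only on the two inputs $\phi$ and $y_{\phi(a)}$, so the mean dimension is at most $2+o(1)$. It is independent of $X_u$ unless $u$ contains $y_{\phi(a)}$. Thus $S^u\to0$ whenever $|u|=o(p)$.

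\paragraph{The term $\tau$ is needed.}
Return to fair bits, fix $\alpha\in(0,1/2)$, and replace $\Delta$ by $-\max(\Delta,(1-\alpha)L)$. A ball is the whole space, except for a set of pairs $(a,b)$ of probability at most $2\alpha+o(1)$. For these pairs it is
\[
\{\phi\ge\phi(b)\}\qquad\text{or}\qquad\{\phi\ge\phi(a)\}\cup\{y_{\phi(a)}\ge y_{\phi(a)}(b)\},
\]
according to whether $\phi(b)\ge\phi(a)$ or not. In both cases the set defined by $\phi$ has mass at most $\alpha+o(1)$. It follows that $V\ge\alpha/C$ for large $\ell$, that the mean dimension is at most $C$, and that $VS^u\le2\alpha^2+o(1)$ for groups of bounded size. Such groups have index at most $C\alpha+o(1)$, which is arbitrarily small.

\section{Conclusion}\label{sec:concl}

For inputs satisfying $(H_\lambda)$ and outputs with rare ties, a bounded mean dimension guarantees that a short list of inputs explains nearly two thirds of the ball index, in any separable metric space. The remaining third can be spread over arbitrarily many negligible inputs. Under the same assumptions, the least noise sensitivity of diffuse codes is equivalent to $9\sqrt\theta/(4\pi)$ for small $\theta$. We have not determined $\NS^*_\lambda(\theta)$ at a fixed $\theta$. The corresponding constants for the other test families of \cite{GKLM} and \cite{FGM} also remain open.

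\end{document}
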